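# On the Conditioning and the Cost of Sparse Symmetric Tensor Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toint's positive definiteness theorem for the sparse symmetric least-change update is extended from matrices to symmetric tensors of every order $p\ge2$, and is made quantitative. The Frobenius norm is used, and the sparsity pattern is assumed to be closed under repetition of indices, which for matrices means that the diagonal is free. If the pattern has $m$ entries, the diagonally scaled system for the multipliers, whenever it is nonsingular, has condition number at most $p^2m^{1-1/p}$. The exponent is best possible for every $p$. In terms of the largest number $d$ of variables coupled to one variable, the worst case has exact order $d^{4/3}$, $d^2$ and $d^{12/5}$ for $p=3,4,5$. For $p\ge6$ our upper and lower bounds in $d$ do not meet. For fixed $p$, a randomized procedure computes the update to relative accuracy $\varepsilon$ in an expected $O(m\log(2/\varepsilon))$ operations of exact arithmetic.

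## 1. Introduction

Secant methods revise an approximate derivative by the smallest correction that satisfies a linear equation. For sparse symmetric matrices with a free diagonal, Toint [11] reduced this calculation, in the Frobenius norm, to a sparse system $Q\lambda=r$. His main theorem states that $Q$ is positive definite provided that the step does not vanish on the pattern of any row. Dennis and Schnabel [3] placed the update in a general theory, and Toint [12] treated certain nondiagonal weights. Steihaug [9] bounded the eigenvalues of the system and solved it by preconditioned conjugate gradients. Since $Q$ can be scaled to be diagonally dominant, fast Laplacian solvers also apply. That of Jambulapati and Sidford [5] takes expected time $O(m(\log\log n)^{O(1)}\log(1/\varepsilon))$ for $n$ unknowns and $m$ nonzeros.

More recently, Welzel and Hauser [13] derived least-change updates for derivatives of any order $p$, and Cartis, Jerad and Welzel [2] used them in higher-order minimization methods. These updates are dense, and so need storage of order $n^p$. We know of no sparse counterpart. The matrix arguments do not carry over, because for $p\ge3$ the system need not be diagonally dominant under any scaling.

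We prove Toint's theorem for all orders, for patterns that are closed under repetition of indices. It follows from an inequality whose constant depends on neither the dimension, the pattern nor the step. For every $p$, this inequality gives the exact order of the worst scaled condition number as a function of the size of the pattern. As a function of the coupling number $d$, we find the exact order for $p\le5$ and bounds for larger $p$. Although the system can be badly conditioned, we show that for fixed $p$ the update costs only $O(m)$ expected operations per digit. The case $p=2$ is included throughout, but the contribution lies mainly in the orders $p\ge3$.

The problem and the procedure are stated in Section 2, and the procedure is analyzed in Section 3. Section 4 contains the theorems on the linear system. Section 5 discusses the hypotheses and what remains open.

## 2. Problem Formulation and Updating Procedure

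Let $p\ge2$, and let $J\subset\{1,\dots,n\}^p$ be the set of positions at which a tensor may be nonzero. Write $\sigma(i)$ for the set of indices that occur in a tuple $i$. A set $\sigma$ of indices is a *cell* if $\sigma^p\subset J$. We assume throughout that $J$ is *admissible*, meaning that

- every single index forms a cell, and
- $\sigma(i)$ is a cell for every $i\in J$.

For $p=2$ these are exactly the assumptions of [11]. For any $p$, they hold for the natural pattern of the $p$th derivative of a partially separable function [4], namely the union of the sets $\sigma^p$, where $\sigma$ runs over the sets of variables of the element functions.

We use three measures of the pattern:

- $m=|J|$;
- $M$, the largest number of tuples of $J$ with a given first index;
- $d$, the largest number of indices $w$, including $v$ itself, that form a cell $\{v,w\}$ with a given $v$.

For matrices, both $M$ and $d$ equal the largest number of entries in a row.

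Let $J'$ be the set of $(p-1)$-tuples $\alpha$ such that $(\alpha,j)\in J$ for some $j$. Let $\mathcal S$ and $\mathcal S'$ be the spaces of symmetric tensors, of orders $p$ and $p-1$, that vanish outside $J$ and $J'$. Both carry the Frobenius inner product, and a star denotes the adjoint. For a step $x\in R^n$, define $C:\mathcal S\to\mathcal S'$ by
$$(CE)_\alpha=(Ex)_\alpha=\sum_jE_{\alpha j}x_j .$$
Given $A\in\mathcal S$ and $y\in\mathcal S'$, put $r=y-Ax$. The updated tensor is $A+\hat E$, where $\hat E$ solves

$$\text{minimize }\|E\|\quad\text{subject to}\quad E\in\mathcal S,\quad CE=r. \tag{1}$$

Following [11], define for $\alpha\in J'$ the vector

$$x(\alpha)_j=\begin{cases}x_j,&(\alpha,j)\in J,\\0,&\text{otherwise.}\end{cases} \tag{2}$$

The constraint in (1) can hold only if $r_\alpha=0$ whenever $x(\alpha)=0$, and we assume this.

With each $\lambda\in\mathcal S'$ we associate two tensors $T$ and $S$. They vanish outside $J$, and for $i\in J$ they are given by

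$$T_i=\lambda_{i_1\dots i_{p-1}}x_{i_p},\qquad S_i=\frac1p\sum_{k=1}^p\lambda_{i_1\dots i_{k-1}i_{k+1}\dots i_p}\,x_{i_k}. \tag{3}$$

Thus $S$ is the symmetric part of $T$, and $S=C^*\lambda$. Put $Q=pCC^*$, and let $D$ multiply each $\lambda_\alpha$ by $\|x(\alpha)\|^2$. Then

$$\langle\lambda,Q\lambda\rangle=p\|S\|^2,\qquad\langle\lambda,D\lambda\rangle=\|T\|^2. \tag{4}$$

Section 3 shows that (1) is feasible. Its solution is orthogonal to $\ker C$, so

$$\hat E=pC^*\hat\lambda,\qquad Q\hat\lambda=r. \tag{5}$$

For $p=2$ these are Eqs. (10)–(12) of [11].

We now describe the procedure. For a tuple $i$, let $e_i$ be the tensor of unit norm that has equal positive entries at the rearrangements of $i$ and zeros elsewhere. The distinct $e_i$, $i\in J$, form an orthonormal basis of $\mathcal S$. The distinct $e_\alpha$, $\alpha\in J'$, form one of $\mathcal S'$.

*Step 1.* Define a linear map $R:\mathcal S'\to\mathcal S$ on this basis. If $x(\alpha)=0$, set $Re_\alpha=0$. Otherwise, among the cells $\sigma(\alpha,j)$ with $(\alpha,j)\in J$, choose one, $\sigma_\alpha$, on which the restriction of $x$ has the largest norm. Let $Re_\alpha$ be the symmetric tensor of least norm that is supported on $\sigma_\alpha^p$ and satisfies $CRe_\alpha=e_\alpha$. This is a dense update, as in [13], in at most $p$ variables.

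*Step 2.* Put
$$N=I-RC,\qquad Z_i=Ne_i,\qquad F=Rr,$$
$$\omega=2(p+1)\dim\mathcal S,\qquad\theta_t=\min(t/\omega,1).$$

*Step 3.* Set $Y_0=0$. For $t=1,2,\dots$, draw a basis element $e_i$ uniformly and independently, and set

$$Y_t=Y_{t-1}-\frac{\langle Z_i,\;Y_{t-1}+\theta_tF\rangle}{\|Z_i\|^2}\,Z_i, \tag{6}$$

with no change if $Z_i=0$. The iterate is $E_t=Y_t+\theta_tF$. It is formed only when Step 4 needs it.

*Step 4.* For $k=1,2,\dots$, draw $t_k$ uniformly and independently from $\{k\omega,\dots,(k+1)\omega-1\}$. At time $t=t_k$, test whether

$$(1+\varepsilon^2)\|N^*E_t\|^2\le\varepsilon^2\|E_t\|^2. \tag{7}$$

If so, stop and return $E=E_t$ and $\lambda=R^*E/p$.

Step 3 is a randomized Kaczmarz iteration [10]. Projection along sparse null vectors, the duality gap used in (7), and the random stopping time are adapted from the Laplacian solver of Kelner, Orecchia, Sidford and Zhu [6]. Here $R$ replaces their spanning tree. The factor $\theta_t$ brings in the right-hand side gradually, which avoids a logarithmic cost for the poor starting point $F$.

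## 3. Justification of the Procedure

We begin with the dense case. If $\lambda$ is any symmetric tensor of order $p-1$, then

$$p\|\mathrm{Sym}(\lambda\otimes x)\|^2=\|\lambda\|^2\|x\|^2+(p-1)\|\lambda x\|^2\ge\|\lambda\otimes x\|^2. \tag{8}$$

Indeed, the left side equals $p\langle\lambda\otimes x,\mathrm{Sym}(\lambda\otimes x)\rangle$. Of the $p$ terms of the symmetrization, one contributes $\|\lambda\|^2\|x\|^2$ and each of the others contributes $\|\lambda x\|^2$. This is a special case of Bombieri's inequality [1].

Write $x_\sigma$ for the restriction of $x$ to a cell $\sigma$, and $C_\sigma$ for the contraction with $x_\sigma$ of symmetric tensors on $\sigma^p$. By (8), $pC_\sigma C_\sigma^*\succeq\|x_\sigma\|^2I$. Hence Step 1 is well defined, and

$$\|Re_\alpha\|^2\le p/\|x_{\sigma_\alpha}\|^2\qquad\text{if }x(\alpha)\ne0. \tag{9}$$

The range of $C$ lies in the span of the $e_\alpha$ with $x(\alpha)\neq0$, and $CR$ is the identity on that span. Therefore $CF=r$, so (1) is feasible. Also $CN=0$, and $N$ is the identity on $\ker C$. Since $\hat E\perp\ker C$, we have $N^*\hat E=0$.

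Let $\mu_v$ be the multiplicity of $v$ in the tuple $i$, and let $i-v$ be that tuple with one copy of $v$ deleted. Counting rearrangements gives

$$Ce_i=\sum_{v\in\sigma(i)}\sqrt{\mu_v/p}\;x_v\,e_{i-v}. \tag{10}$$

The cell $\sigma(i)$ is a candidate in the choice of each $\sigma_{i-v}$. So, if $x_{\sigma(i)}\ne0$, then (9) and the Cauchy–Schwarz inequality give
$$\|RCe_i\|\le\sum_v\sqrt{\mu_v}\,|x_v|\big/\|x_{\sigma(i)}\|\le\sqrt p .$$
If $x_{\sigma(i)}=0$, then $Ce_i=0$. In both cases

$$\|Z_i\|^2\le(1+\sqrt p)^2\le2(p+1). \tag{11}$$

We count as one operation an exact arithmetic operation or square root, a comparison, a memory access, or the drawing of a uniform random integer. The pattern is given as a list, and $\|\lambda\|_Q^2=\langle\lambda,Q\lambda\rangle$.

**PROPOSITION.** *Let $J$ be admissible, let (1) be feasible, and let $0<\varepsilon\le1$. The procedure stops with probability one. Its output always satisfies*
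$$E\in\mathcal S,\qquad Ex=r,\qquad\|E-\hat E\|\le\varepsilon\|\hat E\|,\qquad\|\lambda-\hat\lambda\|_Q\le\varepsilon\|\hat\lambda\|_Q .$$
*The expected number of operations is $O(m\log(2/\varepsilon))$, with a constant that depends only on $p$.*

*Proof.* If $r=0$, all iterates vanish and the first test is passed, so let $r\neq0$.

Each $Z_i$ lies in $\ker C$, so $CE_t=\theta_tr$. Let $E=E_t$ with $t\ge\omega$, and put $\lambda=R^*E/p$ and $g=\|N^*E\|$. We have
$$N^*E=(E-\hat E)+pC^*(\hat\lambda-\lambda),$$
and the two terms are orthogonal. Hence
$$g^2=\|E-\hat E\|^2+p\|\lambda-\hat\lambda\|_Q^2,\qquad\|\hat E\|^2\le\|E\|^2\le\|\hat E\|^2+g^2 .$$
Thus (7) implies $g\le\varepsilon\|\hat E\|$. As $\|\hat E\|^2=p\|\hat\lambda\|_Q^2$, both error bounds follow. Conversely, (7) holds whenever $2g^2\le\varepsilon^2\|\hat E\|^2$.

To bound the number of steps, let the iteration run indefinitely. Since $F-\hat E=-N\hat E$, the errors just after and just before the $t$th projection are
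$$\Delta_t=E_t-\theta_t\hat E,\qquad\Delta_t'=\Delta_{t-1}-(\theta_t-\theta_{t-1})N\hat E .$$
Both lie in $\ker C$. Because $\langle Z_i,\hat E\rangle=0$, the tensor $\Delta_t$ is the projection of $\Delta'_t$ on the orthogonal complement of $Z_i$. The sum of $\langle Z_i,\Delta_t'\rangle^2$ over the basis is $\|N^*\Delta'_t\|^2$. By (11), therefore,

$$\mathbb E\big(\|\Delta_t\|^2\mid\Delta_{t-1}\big)\le\|\Delta_t'\|^2-\|N^*\Delta_t'\|^2/\omega. \tag{12}$$

For $t\le\omega$ we have $\Delta_{t-1}=\Delta'_t+N\hat E/\omega$, and so
$$\|\Delta'_t\|^2\le\|\Delta_{t-1}\|^2+2\|N^*\Delta_t'\|\,\|\hat E\|/\omega .$$
The right side of (12) is then at most $\|\Delta_{t-1}\|^2+\|\hat E\|^2/\omega$. Since $\Delta_0=0$, we obtain $\mathbb E\|\Delta_\omega\|^2\le\|\hat E\|^2$.

For $t>\omega$ we have $\Delta'_t=\Delta_{t-1}$. Every $\Delta\in\ker C$ satisfies $\|\Delta\|^2=\langle N\Delta,\Delta\rangle\le\|\Delta\|\,\|N^*\Delta\|$. So (12) multiplies the mean square error by at most $1-1/\omega$ at each step.

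Sum (12) over $k\omega<t\le(k+1)\omega$ and use $N^*E_t=N^*\Delta_t$. This gives

$$\mathbb E\|N^*E_{t_k}\|^2\le\mathbb E\|\Delta_{k\omega}\|^2\le\exp(1-k)\,\|\hat E\|^2. \tag{13}$$

By Markov's inequality, the $k$th test fails with probability at most $2\varepsilon^{-2}\exp(1-k)$. The expected number of tests is therefore $O(\log(2/\varepsilon))$.

It remains to count operations. One pass through $J$ finds all the cells $\sigma_\alpha$. For fixed $p$, each $Re_\alpha$ and each $Z_i$ has a bounded number of entries and costs a bounded number of operations. Radix sorting locates all these entries in the list $J$ in time $O(m+n)$, and $n\le m$. A step (6) then costs $O(1)$, a test costs $O(m)$, and $\omega=O(m)$. ∎

## 4. Properties of the Linear System $Q\lambda=r$

By (4), a comparison of $Q$ with $D$ measures how much of $T$ can cancel on symmetrization. Our main theorem limits this cancellation.

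**THEOREM 1.** *Let $J$ be admissible. For all $x\in R^n$ and $\lambda\in\mathcal S'$, the tensors (3) satisfy*

$$\Big(\sum_{i\in J}|T_i|^{2p}\Big)^{1/(2p)}\le p\,\|S\|. \tag{14}$$

*Moreover, with $L=\min(M,\,m^{1-1/p})$,*

$$\frac1{pL}\,D\preceq Q\preceq pD. \tag{15}$$

*Proof.* Let $\rho_v$ be the sum of $S_j^2$ over the tuples $j$ with $j_1=v$, so that $\sum_v\rho_v=\|S\|^2$. Fix $i\in J$ and $\eta>0$. Put $\sigma=\sigma(i)$ and $s_v=(\rho_v+\eta)^{-1/(2p)}$.

Because $\sigma$ is a cell, $T=\lambda\otimes x$ and $S=\mathrm{Sym}(\lambda\otimes x)$ on all of $\sigma^p$. Apply (8), in the variables of $\sigma$, to the rescaled data $s_vx_v$ and $s_{\alpha_1}\cdots s_{\alpha_{p-1}}\lambda_\alpha$. This gives
$$T_i^2\prod_{k}(\rho_{i_k}+\eta)^{-1/p}\le p\sum_{j\in\sigma^p}S_j^2\prod_k(\rho_{j_k}+\eta)^{-1/p}\le p\sum_{j\in\sigma^p}\frac{S_j^2}{\rho_{j_1}+\eta}\le p|\sigma|\le p^2 .$$
The second step uses the inequality of the arithmetic and geometric means and the symmetry of $S$. Letting $\eta\to0$, we find

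$$T_i^2\le p^2(\rho_{i_1}\cdots\rho_{i_p})^{1/p}. \tag{16}$$

Raising (16) to the power $p$ and summing proves (14). Hölder's inequality then gives $\|T\|^2\le p^2m^{1-1/p}\|S\|^2$. Applying the inequality of the means to (16) gives instead
$$\|T\|^2\le p^2\sum_{i\in J}\rho_{i_1}\le p^2M\|S\|^2 .$$
Finally $\|S\|\le\|T\|$, since symmetrization is an orthogonal projection. Now (15) follows from (4). ∎

**COROLLARY.** *For admissible $J$, the null space of $Q$ is spanned by the $e_\alpha$ with $x(\alpha)=0$. In particular, $Q$ is positive definite if and only if no $x(\alpha)$ is zero. In that case the condition number $\kappa$ of $D^{-1/2}QD^{-1/2}$ is at most $p^2L$.*

This is immediate from (15). For $p=2$, the second sentence is Theorem 1 of [11] together with its corollary.

The choice $\lambda_\alpha=x_{\alpha_1}\cdots x_{\alpha_{p-1}}$, $\alpha\in J'$, makes $T$ symmetric. The largest scaled eigenvalue is therefore exactly $p$, and

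$$\kappa=\max_{\lambda\ne0}\ \|T\|^2/\|S\|^2. \tag{17}$$

Below, $\lesssim$, $\gtrsim$ and "exact order" allow positive factors that depend only on $p$. The *worst case* for a given $m$, $M$ or $d$ is the supremum of $\kappa$ over all admissible patterns whose parameter is at most that value, and over all steps with no $x(\alpha)$ zero.

**THEOREM 2.** *For every $p\ge2$, the worst case for given $m$ has exact order $m^{1-1/p}$, and the worst case for given $M$ has exact order $M$. The exponent $2p$ in (14) cannot be lowered, even if the factor $p$ is replaced by any other function of $p$.*

*Proof.* Only examples are needed. Divide the indices into $s+s'$ classes, and let the cells be the sets with at most one index in each class. Call the indices of the last $s'$ classes *light*. For $0<\delta\le1$, put $x_v=-\delta$ if $v$ is light and $x_v=1$ otherwise. If $\alpha\in J'$ has light indices in exactly $k$ positions, put $\lambda_\alpha=\delta^k/\binom{p-1}k$.

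For $0<k<p$ we have $(p-k)/\binom{p-1}{k}=k/\binom{p-1}{k-1}$. Hence, if $i\in J$ has $k$ light positions,

$$|T_i|\ge2^{-p}\delta^k,\qquad S_i=\begin{cases}1,&k=0,\\0,&0<k<p,\\-\delta^p,&k=p.\end{cases} \tag{18}$$

First take $s=s'=1$, with one index in the first class and $h$ in the second, and let $\delta^{2p}=1/h$. Then $m=1+(2^p-1)h$ and $\|S\|^2=2$. At least $h$ tuples have $k=1$, so
$$\sum|T_i|^q\ge2^{-pq}h^{1-q/(2p)} .$$
This is unbounded in $h$ for $q<2p$. For $q=2$ it gives $\kappa\gtrsim m^{1-1/p}$ by (17).

Next take $s=s'=1$, both classes of size $h$, and $\delta=1$. Then $M\le2^ph$, $\|S\|^2=2h$ and $\|T\|^2\gtrsim h^2$. Hence $\kappa\gtrsim M$. ∎

For the parameter $d$, Theorem 1 gives only $\kappa\lesssim M\le d^{p-1}$. When $p\ge3$ the true growth is slower, and its exponent need not be an integer.

**THEOREM 3.** *Let $K_p(d)$ be the worst case for given $d$, and put $\gamma_p=\frac2p\lfloor p^2/4\rfloor$.*

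(a) *For every $p\ge2$, $\ d^{\gamma_p}\lesssim K_p(d)\lesssim d^{(3p-1)/5}$.*

(b) *For $p=2,3,4,5$, $K_p(d)$ has exact order $d^{\gamma_p}$, that is, $d$, $d^{4/3}$, $d^2$ and $d^{12/5}$.*

(c) *For every $p\ge2$, the worst case over steps whose components have equal nonzero modulus has exact order $d^{\lfloor p/2\rfloor}$.*

The upper bounds reduce to a question about polynomials in $p$ variables $\tau_1,\dots,\tau_p$. Let $\partial=\sum_k\partial/\partial\tau_k$. Call a set $U$ of exponents of degree $p$ *sufficient* if each product $\prod_{l\ne k}\tau_l$ equals $\partial G$ for some form $G$ whose exponents all lie in $U$. Let $\nu(\beta)$ be the number of zero components of $\beta$. For $a\in R^p$, the *cost* of $\beta$ is

$$\nu(\beta)+\sum_{k}a_k(\beta_k-1). \tag{19}$$

The cost of a set is the largest cost of its members. Costs do not change when a constant is added to all the $a_k$.

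**LEMMA 1.** *If for every $a\in R^p$ some sufficient set has cost at most $\gamma$, then $\|T\|^2\lesssim d^\gamma\|S\|^2$ for all admissible $J$ and all $x,\lambda$. For steps whose components have equal nonzero modulus, the hypothesis is needed only for $a=0$.*

*Proof.* If $d=1$ then $T=S$, so let $d\ge2$. By continuity we may assume that no component of $x$ is zero. There are finitely many sufficient sets. For each of them, fix a form $G=\sum G_\beta\tau^\beta$ with exponents in that set and $\partial G=\tau_1\cdots\tau_{p-1}$. All these coefficients are bounded in terms of $p$.

Fix $i\in J$ and put $\xi_k=x_{i_k}$. For an exponent $\beta$, let $i[\beta]$ be the tuple that lists $i_1$ exactly $\beta_1$ times, then $i_2$ exactly $\beta_2$ times, and so on. Define a linear functional on forms of degree $p-1$ by $\Lambda(\tau^\beta)=\lambda_{i[\beta]}/\xi^\beta$.

If $\beta$ has degree $p$, then $i[\beta]\in J$, and (3) gives $\Lambda(\partial\tau^\beta)=pS_{i[\beta]}/\xi^\beta$. For each of the fixed forms, therefore,
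$$T_i=\xi_1\cdots\xi_p\,\Lambda(\partial G)=p\sum_\beta G_\beta\,S_{i[\beta]}\prod_k\xi_k^{1-\beta_k}.$$
Take $a_k=-\log_d\xi_k^2$, and use a set of cost at most $\gamma$. On that set $\prod_k\xi_k^{2(1-\beta_k)}\le d^{\gamma-\nu(\beta)}$. Hence
$$T_i^2\lesssim d^\gamma\sum_{|\beta|=p}d^{-\nu(\beta)}S_{i[\beta]}^2 .$$

Now fix $\beta$ and a tuple $j$. The equation $i[\beta]=j$ determines every $i_k$ with $\beta_k>0$, and each remaining $i_k$ forms a cell with $j_1$. So the equation has at most $d^{\nu(\beta)}$ solutions $i\in J$. Summation over $i$ completes the proof. ∎

For positive integers $u_1,\dots,u_p$, the *box* $u$ is the set of exponents $\beta$ of degree $p$ with $\beta_k\le u_k$ for all $k$. The next lemma is a case of the classical Lefschetz property (Stanley [8]). We include the usual commutator proof (see Proctor [7]).

**LEMMA 2.** *A box with $\sum u_k\ge2p-1$ is sufficient.*

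*Proof.* Consider the span of the monomials $\tau^\beta$ of all degrees with $\beta\le u$. Declare them orthogonal, with squared norms $\prod_k\binom{u_k}{\beta_k}^{-1}$. Then
$$\partial^*\tau^\beta=\sum_k(u_k-\beta_k)\tau_k\tau^\beta,\qquad(\partial\partial^*-\partial^*\partial)\tau^\beta=\Big(\sum_k u_k-2|\beta|\Big)\tau^\beta .$$
In degree $p-1$ the last factor is positive. Hence $\partial\partial^*$ is positive definite there, and $\partial$ maps the part of degree $p$ onto the part of degree $p-1$. The latter contains each $\prod_{l\ne k}\tau_l$. ∎

*Proof of Theorem 3.* For the lower bounds, use (18) with all classes of size $h$, with $s\le s'$ and $s+s'\le p$, and with $\delta^{2p}=h^{s-s'}$. Then $d\le ph$ and
$$\|S\|^2\lesssim h^s+\delta^{2p}h^{s'}=2h^s .$$
Let $s=\lfloor p/2\rfloor$ and $s'=\lceil p/2\rceil$. The tuples with one index from each class give $\|T\|^2\gtrsim h^p\delta^{2s'}$, so
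$$\kappa\gtrsim h^{s'+s'(s-s')/p}=h^{2ss'/p}=h^{\gamma_p}.$$
If instead $s=s'=\lfloor p/2\rfloor$, then all $|x_v|=1$ and $\|T\|^2\gtrsim h^{2s}$, so $\kappa\gtrsim h^{\lfloor p/2\rfloor}$.

For the upper bounds we verify the hypothesis of Lemma 1. When $a=0$, the box $(2,\dots,2)$ costs at most $\lfloor p/2\rfloor$. This proves (c).

For (a), consider the numbers $(4-l)/5-a_k$ with $1\le k\le p$ and $l=1,2,\dots$. Select the $p-1$ largest, breaking ties arbitrarily, and let $c$ be the smallest of those selected. For each $k$, the selected values of $l$ are $1,\dots,u_k-1$ for some $u_k\ge1$, and $\sum u_k=2p-1$. After adding $c$ to every $a_k$, we have
$$a_k\ge(4-u_k)/5,\qquad\text{and}\qquad a_k\le(5-u_k)/5\quad\text{if }u_k\ge2 .$$
In the box $u$, coordinate $k$ contributes at most $(u_k+1)/5$ to (19):

- if $\beta_k=0$, it contributes $1-a_k\le(u_k+1)/5$;
- if $\beta_k\geq1$, it contributes at most $\max\{0,(5-u_k)(u_k-1)/5\}$, which is at most $(u_k+1)/5$ because $(u_k-2)(u_k-3)\ge0$.

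The total is at most $(3p-1)/5$. This proves (a), and also (b) for $p=2$.

Now let $p\in\{3,4,5\}$. By symmetry and translation, assume that $0=a_1\le a_2\le\dots\le a_p$. In the box $(p,1,\dots,1)$ we have $\beta_1\ge1$, so its cost is at most $(p-1)\max(0,1-a_2)$. This is at most $\gamma_p$ if $a_2\ge1/3$ when $p=3,4$, and if $a_2\ge2/5$ when $p=5$. Assume from now on that $a_2$ is below this threshold.

Let $U$ be the box $(p-1,2,1,\dots,1)$. Its only member with $\beta_1=0$ is $(0,2,1,\dots,1)$, which costs $1+a_2\le\gamma_p$. In any other member, $\beta_2=2$ forces a later component to be zero, so the cost is at most $\nu(\beta)\le p-2$. This settles $p=3$ and $p=4$.

For $p=5$ there are three cases.

*Case 1: $a_3+a_4-a_2\le2/5$.* Use the box $(2,2,2,2,1)$. Each member has as many zeros as twos. With two of each, the cost is at most $2+a_3+a_4-a_2\le12/5$. With fewer, it is at most $1+a_4\le7/5$.

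In the other two cases $a_3+a_4-a_2>2/5$, so $a_5>1/5$. The exponent $(3,2,0,0,0)$ then costs $3+a_2-a_3-a_4-a_5<12/5$.

*Case 2: in addition, $a_2+a_3+a_4\ge3/5$.* Use $U$. Its remaining members with three zeros have $\beta_1=4$, and they cost at most $3-a_2-a_3-a_4\le12/5$.

*Case 3: in addition, $a_2+a_3+a_4<3/5$.* Here $a_2<1/10$ and $a_3<3/10$. The form
$$H=(\tau_1-\tau_2)(\tau_1-\tau_3)(\tau_2-\tau_3)(\tau_1-\tau_4)(\tau_2-\tau_5)$$
satisfies $\partial H=0$. Its only terms in fewer than three variables are $\tau_1^3\tau_2^2-\tau_1^2\tau_2^3$. Take the forms supplied by the box $(3,3,1,1,1)$, and add multiples of $H$ to remove $\tau_1^2\tau_2^3$. The exponents that remain form a sufficient set.

Apart from $(3,2,0,0,0)$, each of these exponents has $\nu(\beta)\le2$ and $\beta_4,\beta_5\le1$. Each also has either $\beta_2\le3$ and $\beta_3\le1$, or $\beta_2\le2$ and $\beta_3=2$. Its cost is therefore at most $2+\max(2a_2,a_2+a_3)<12/5$. ∎

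## 5. Additional Remarks

A numerical example shows the effect of the order. In the first example of Theorem 2, take $p=3$ and $h=10^6$, so that $\delta=0.1$. Then $\|S\|^2=2$ and
$$\|T\|^2=1+h\delta^2+h(1+\delta^2)(\delta^2/2+\delta^4)=15152 .$$
Thus $\kappa\ge7576$, although the components of the step differ in modulus only by a factor of ten.

When $p\ge3$, a free main diagonal cannot replace admissibility. Let $n=p=3$ and $x=(1,1,1)$, and let $J$ consist of the tuples $(v,v,v)$ and the rearrangements of $(1,2,3)$. No $x(\alpha)$ vanishes. However, $\dim\mathcal S=4$ and $\dim\mathcal S'=6$, so $Q$ is singular.

We next verify the loss of diagonal dominance mentioned in Section 1. Take the full pattern and $x=(1,\dots,1)$. By (8) and (10), the matrix of $Q$ in the basis $e_\alpha$ has diagonal entries $n+p-1$ and has the eigenvalue $pn$. A symmetric matrix with positive diagonal that can be scaled to be diagonally dominant is bounded above by twice its diagonal. This would require $pn\le2(n+p-1)$, which fails for $p\ge3$ and $n\ge5$.

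The results extend to the norms with squares $\sum w_{i_1}\cdots w_{i_p}E_i^2$, where $w_v>0$. One multiplies $E$ and $r$ by $w_v^{1/2}$ in each index, and replaces $x_v$ by $w_v^{-1/2}x_v$. Nondiagonal weights are not treated here.

For $p\ge6$ we have not determined the order of $K_p(d)$, and Theorem 3(a) leaves a gap between exponents of about $p/2$ and $3p/5$. The constant in the operation count grows rapidly with $p$, so the procedure is intended for small orders. Its behavior under rounding has not been studied.

## 6. Conclusion

For admissible patterns and the Frobenius norm, Toint's criterion for positive definiteness holds for symmetric tensors of every order. For fixed $p$, the worst scaled condition number has exact order $m^{1-1/p}$. In exact arithmetic, the update can nevertheless be computed at an expected cost per digit proportional to $m$, with symmetry, sparsity and the secant equation satisfied exactly.
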